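# Optimal rates and universal consistency for Bayesian embedded autoregressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian embedded autoregressive (BEAR) model of Amin, Weinstein and Marks is a nonparametric model for distributions over finite sequences. Its existing concentration guarantee assumes an exponential moment on sequence length, requires a truncated prior tuned to that moment, and gives a suboptimal rate. In this article we study the unmodified model. We prove a finite-sample oracle inequality for its posterior, valid for every data-generating distribution and every prior on the lag. We show that the posterior is consistent at every distribution over finite sequences if and only if the lag prior has unbounded support. For an alphabet of size $B$ and an unknown exponential moment of order $t$, the squared Hellinger risk is of order $N^{-t/(t+\log B)}$. This rate is minimax, has no logarithmic loss, and is also attained by empirical Bayes. We also find the exact rates for polynomial length tails and for decaying memory, and obtain the parametric rate for Markov data.

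## 1 Introduction

Sequencing experiments return finite strings of varying length, and many analyses begin by estimating the distribution $p^*$ from which $N$ such strings were drawn. Amin, Weinstein and Marks [1] introduced the BEAR model for this purpose. Their main theorem (Theorem 35) states that if $\mathbb E e^{t|X|}<\infty$, a version of the posterior concentrates on Hellinger balls around $p^*$ of squared radius $O(N^{-\epsilon})$. Their approximation bound allows only
$$\epsilon<\frac{t}{t+2\log(B+1)}$$
(Remark 1). The theorem bounds the stop probabilities away from zero, and uses a doubly exponentially decaying lag prior chosen with knowledge of $t$. It does not cover heavy-tailed lengths, or the empirical Bayes procedure used in practice.

Section 2 reviews the model. In Section 3 we remove the moment assumption, the truncation and the tuning, and determine the exact rate. Section 4 treats empirical Bayes. Full statements and proofs are in Sections A–D.

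## 2 Bayesian embedded autoregressive models

Let $S$ be the set of finite strings over an alphabet $\mathcal B$ of size $B\ge2$, each terminated by a stop symbol $\diamond$. A Markov model $p_v$ of lag $L$ draws each symbol from a probability vector $v_k$, where the *context* $k$ consists of the preceding $L$ letters (or all preceding letters, if there are fewer). Let $\mathcal M_L$ be the set of such models that stop almost surely. The BEAR prior is
$$L\sim\pi,\qquad v_k\mid L\sim\mathrm{Dirichlet}(\alpha_k)\ \text{ independently over }k.\tag{1}$$
In [1], $\alpha_k=f_k(\theta)/h$ for an autoregressive (AR) model $f$ and a scalar $h>0$. As in their theorem, we assume the entries of $\alpha_k$ are bounded away from zero and infinity.

Write $d^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and $\mathbf X=(X_n)_{n=1}^N$. We study the posterior risk
$$\mathcal R_N(p^*)=\mathbb E\int d^2(p,p^*)\,d\Pi(p\mid\mathbf X).\tag{2}$$
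A bound on $\mathcal R_N$ gives a concentration rate by Markov's inequality. By convexity it also bounds the risk of the posterior predictive distribution.

**Toy example** A lag 2 chain with mean length $10^6$ has long sequences but short memory, so an analysis based on length tails says little about it. A distribution on repeats of one letter with $p^*(|X|=j)\propto j^{-2}$ has mostly short sequences, but infinite KL divergence from every finite-lag model. Our oracle inequality has one bias term for each situation.

**Related work** The closest result is Theorem 35 of [1], which rests on the sieve method of Ghosal et al. [2]. We know of no later improvement of its rate. Zhang [3] bounds the Hellinger risk of *tempered* posteriors by an index of resolvability, and shows that no such bound holds for ordinary posteriors in general; see also [4]. We prove one for the ordinary BEAR posterior.

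On a countable set, tail-free priors are consistent everywhere [5], but countable mixtures of them need not be [6]. For a single long Markov chain, Bayesian selection among unbounded orders can be inconsistent [7]. Mixing over lags therefore needs its own analysis. Length-independent Hellinger bounds for maximum likelihood in a fixed, well-specified AR class appear in [8]. Tools borrowed from elsewhere are credited where they are used.

## 3 Density estimation

Let $\#k$ be the number of visits to context $k$ in the data. We measure the complexity of lag $L$ by
$$D_L=\sum_k\log(1+\#k),$$
where the sum is over lag $L$ contexts. Unobserved contexts contribute nothing, and sequence length enters only logarithmically.

**Summary of Theorem 10** *For every $p^*$, every lag prior $\pi$ and every $N$,*
$$\mathcal R_N(p^*)\le C\inf_L\left\{\min\Big(\mathrm{KL}(p^*\|\mathcal M_L),\ p^*(|X|>L)\Big)+\frac{\mathbb E D_L+\log(1/\pi(L))}{N}\right\}.\tag{3}$$
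*The constant depends only on $B$ and the bounds on $\alpha$.*

No decay of $\pi$ is required. The proof replaces sieves by a dichotomy. If few contexts are frequently visited under $p^*$, the model is effectively low dimensional. If many are, the Dirichlet prior is too diffuse to imitate $p^*$, and comparing two halves of the data reveals this.

For extremely heavy tails, $\mathbb E D_L$ is infinite. Consistency holds even then.

**Summary of Theorem 11** *The posterior is almost surely consistent at every distribution on $S$ if and only if $\pi$ has unbounded support.*

We next evaluate (3) and prove matching lower bounds.

**Summary of Theorem 13 and Proposition 14** *Suppose $\log(1/\pi(L))\le AB^L$ for some $A$, as for geometric or Poisson priors. The same posterior then has all of the following squared Hellinger rates.*

| Assumption on $p^*$ | Rate | Sharpness |
|---|---|---|
| $\mathbb E e^{t\lvert X\rvert}\le K$ | $N^{-t/(t+\log B)}$ | minimax |
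| $\mathbb E\lvert X\rvert^\nu\le K$ | $(\log N)^{-\nu}$ | minimax |
| $\mathbb E e^{t\lvert X\rvert}\le K$ and $\mathrm{KL}(p^*\Vert\mathcal M_L)\le Ke^{-sL}$, with $s>t$ | $(\log N/N)^{s/(s+\log B)}$ | exact for BEAR; minimax up to the logarithm |
| finite lag | $1/N$, in probability | parametric |

For DNA with $t=\log4$, the first row raises the exponent of [1] from about $0.30$ to $1/2$. For small $t$ it more than doubles it.

## 4 Empirical Bayes

In applications, $(L,h,\theta)$ is chosen by maximizing the marginal likelihood. A flexible AR model can then overfit, and $h$ can be arbitrarily small. Neither affects the minimax rate.

**Summary of Proposition 12** *Take any AR family with positive predictions that includes the uniform prediction at each lag. With $(L,h,\theta)$ optimized without restriction, the empirical Bayes posterior attains the rate $N^{-t/(t+\log B)}$ for every $t>0$.*

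## 5 Discussion

The BEAR posterior needs no modification to be consistent everywhere and to adapt to length tails, memory and sparse support. Two questions remain. We have not proved the KL branch of (3) for empirical Bayes. Also, we show that BEAR must pay the logarithm in the third row of the table, but not whether a prior that shares strength between contexts can avoid it. Constants have not been optimized.

## A Theory introduction

Section B constructs tests that work at all lags at once. Section C proves the oracle inequality, consistency and the empirical Bayes bound. Section D computes rates.

### A.1 Notation

The length $|X|$ includes the stop symbol. At lag $L$, the context of position $i\le|X|$ is the word formed by the last $\min(i-1,L)$ letters of $X_{1:i-1}$, and we say that $X$ *visits* it. There are at most $B^{L+1}$ contexts. Each has $B$ *successors*, one for each next letter. The empty context is the *root*. A context with fewer than $L$ letters is a *prefix context*. It is visited once if $X$ begins with it, and never otherwise.

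The classes $\mathcal M_L$ increase with $L$, and their members have exponential length tails [1, Proposition 5]. We write $\mathrm{KL}(p^*\|\mathcal M_L)$ for the infimum of the divergence over $\mathcal M_L$.

Let $\#(k,b)$ count the transitions from $k$ to the symbol $b$ in $\mathbf X$. Put $\bar v_{k,b}=\#(k,b)/\#k$, taking $\bar v_k$ uniform if $\#k=0$. Then $\bar p_L=p_{\bar v}$ maximizes the likelihood $p(\mathbf X)=\prod_np(X_n)$ over $\mathcal M_L$.

The laws of $\mathbf X$ under $p^*$ and $p_v$ are $P$ and $P_v$. The prior given $L$ is $\Pi_L$. Define
$$m_L=\int P_v\,d\Pi_L(v),\qquad m=\sum_L\pi(L)m_L,\qquad\Gamma=\log\frac{P(\mathbf X)}{m(\mathbf X)}.$$
Since $P(\Gamma<-z)\le e^{-z}$, we have $\mathbb E\Gamma_+\le1+\mathrm{KL}(P\|m)$. A test $\phi(\mathbf X)\in[0,1]$ is the probability of rejecting $p^*$, and $P\phi$ is its expectation under $P$.

**Condition 1.** *At every lag, $0<\underline\alpha\le\alpha_{k,b}\le\overline\alpha<\infty$ for all $k,b$.*

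This is assumed throughout, and the $\alpha_{k,b}$ may vary with the lag. Outside Section D, the constants $c,C,c_i,C_i$ depend only on $B,\underline\alpha,\overline\alpha$.

### A.2 Basic inequalities

We use $d^2\le1$ and $2d^2\le\mathrm{KL}$. For numbers $p,q\ge0$ and nonzero Euclidean vectors $g,z$,
$$q\le2p+2(\sqrt p-\sqrt q)^2,\tag{4}$$
$$\left\|\frac g{\|g\|}-\frac z{\|z\|}\right\|\le\frac{2\|g-z\|}{\|z\|}.\tag{5}$$
For a map $\tau$, let $p^\tau$ be the law of $\tau(X)$ when $X\sim p$.

**Lemma 2.** *Let $\tau$ be a map on a countable set, and let each $x\in A$ be the only preimage of $\tau(x)$. Then $d^2(p,q)\le2d^2(p^\tau,q^\tau)+2p(A^c)$.*

*Proof.* Points of $A$ contribute equally to $d^2(p,q)$ and $d^2(p^\tau,q^\tau)$. The other points contribute at most $\frac12(p(A^c)+q(A^c))$ to $d^2(p,q)$. Bound $q(A^c)$ by applying (4) to $p^\tau,q^\tau$ and summing over $\tau(A^c)$. □

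The next lemma is a crude form of a standard coding bound [9].

**Lemma 3.** *For each context $k$,*
$$\int\prod_bv_{k,b}^{\#(k,b)}\,d\Pi_L(v)\ge(1+\#k)^{-C_0}\prod_b\bar v_{k,b}^{\#(k,b)}.$$
*Hence $m_L(\mathbf X)\ge e^{-C_0D_L}\bar p_L(\mathbf X)$, and*
$$\mathrm{KL}(P\|m)\le N\,\mathrm{KL}(p^*\|\mathcal M_L)+C_0\mathbb ED_L+\log(1/\pi(L)).\tag{6}$$

*Proof.* Assume $\#k\ge1$ and put $\epsilon=1/(1+\#k)\le1/2$. Consider the vectors $v_k=(1-\epsilon)\bar v_k+\epsilon w$, with $w$ in the simplex. On this set the integrand is at least $e^{-1}$ times its maximum, and the Dirichlet density is at least $c\prod_b(\epsilon w_b)^{\overline\alpha}$. The set therefore has prior mass at least $c\epsilon^{B+(B+1)\overline\alpha}$. Absorbing constants into a power of $\epsilon$ gives the first claim. For the others, multiply over $k$ and use $m\ge\pi(L)m_L$. □

Finally, we recall the usual passage from tests to posteriors [4, 10]. For any set $A$ of pairs $(L,v)$, any test $\phi$ and any $z$,
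$$\mathbb E\,\Pi(A\mid\mathbf X)\le P\phi+P(\Gamma>z)+e^z\int_AP_v(1-\phi)\,d\Pi.\tag{7}$$
Indeed, $P(\mathbf X)\le e^zm(\mathbf X)$ on $\{\Gamma\le z\}$, and $m(\mathbf X)\Pi(A\mid\mathbf X)=\int_AP_v(\mathbf X)\,d\Pi$.

## B Hypothesis tests without sieves

In this section $n=\lfloor N/2\rfloor$, and $Y=(X_i)_{i\le n}$ and $Y'=(X_i)_{n<i\le2n}$ are two blocks of data. We always have $N\ge2$, so $n\ge N/3$.

### B.1 Many frequently visited contexts

**Lemma 4.** *There are constants $\Lambda_0\ge12$ and $c_0>0$ with the following property. Let $\mathcal H$ be a set of $H\ge1$ contexts at lag $L$, and let $\Lambda\ge\Lambda_0$. Suppose*
$$p^*\ge\frac\Lambda N\sum_{k\in\mathcal H}q_k,$$
*where $q_k$ is a probability distribution on sequences that visit $k$. Then some test satisfies $P\phi\le\Lambda^{-c_0H}$ and $m_L(1-\phi)\le\Lambda^{-c_0H}$. If $\mathcal H$ consists of prefix contexts, the same test works at all larger lags.*

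*Proof.* Put $\lambda=\lfloor\Lambda/6\rfloor$, and read each block sequence by sequence, from left to right. Call $k\in\mathcal H$ *filled* in a block $y$ if it is visited at least $\lambda$ times. In that case let $F_k(y)$ be the fraction of stop symbols among the first $\lambda$ transitions out of $k$. Call a block *good* if at most $H/4$ members of $\mathcal H$ are unfilled.

A context filled in both $y$ and $y'$ is a *match* if $|F_k(y)-F_k(y')|\le2\lambda^{-1/4}$, and a *mismatch* otherwise. Write $y\sim y'$ if there are at least $H/4$ matches. Two good blocks with $y\not\sim y'$ have at least $H/4$ mismatches.

Let $a_0=\min(\underline\alpha,1)$, $\eta=C\Lambda^{-a_0/4}$ and $\beta=2^H\eta^{H/4}$. Choose $C$ large, and then $\Lambda_0$ large enough that $\beta\le1$. We use the following union bound three times. Suppose that, among $H$ events, every intersection of $j$ has probability at most $\eta^j$. Then at least $H/4$ of them occur with probability at most $\beta$.

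*Under $P$.* Generate each sequence together with a label, so that label $k$ has probability $\Lambda/N$ and conditional law $q_k$. If all contexts in $J\subset\mathcal H$ are unfilled in $Y$, fewer than $\lambda|J|$ of its labels lie in $J$. This number is binomial with mean at least $\Lambda|J|/3$. Chernoff's bound gives probability at most $e^{-\Lambda|J|/24}\le\eta^{|J|}$. Thus $P(Y\text{ is not good})\le\beta$.

*Under $m_L$.* Given $v$, assign to each block and each context $k$ an infinite i.i.d. list of symbols drawn from $v_k$. Generate the data by consuming these lists in order. Let $\tilde F_k,\tilde F_k'$ be the fractions of stop symbols in the first $\lambda$ entries of the two lists for $k$. They equal $F_k(Y),F_k(Y')$ whenever these are defined, and the triples $(v_k,\tilde F_k,\tilde F'_k)$ are independent over $k$.

By Chebyshev's inequality, $|\tilde F_k-v_{k,\diamond}|>\lambda^{-1/4}$ has probability at most $\lambda^{-1/2}$. The Beta density of $v_{k,\diamond}$ is at most $C\{z(1-z)\}^{a_0-1}$, so any interval of length $6\lambda^{-1/4}$ has prior mass at most $C\lambda^{-a_0/4}$. Hence, for every fixed number $z$,
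$$\Pr(|\tilde F_k-\tilde F'_k|>2\lambda^{-1/4})\le\eta,\qquad\Pr(|\tilde F_k-z|\le2\lambda^{-1/4})\le\eta.$$
The union bound gives
$$m_L(Y,Y'\text{ good},\ Y\not\sim Y')\le\beta,\qquad m_L(Y\sim y')\le\beta\quad\text{for every fixed }y'.$$

*The test.* Let $g(y)=P(y\sim Y')$. Averaging the last bound over $y'$ shows that $g(Y)$ has mean at most $\beta$ under $m_L$. Reject $p^*$ if either block is not good, or if both $Y\sim Y'$ and $g(Y)\le\sqrt\beta$. The blocks are independent under $P$, so $P\phi\le2\beta+\sqrt\beta$. By Markov's inequality,
$$m_L(1-\phi)\le\beta+m_L\big(g(Y)>\sqrt\beta\big)\le\beta+\sqrt\beta.$$
Both errors are at most $3(C\Lambda^{-a_0/32})^H\le\Lambda^{-a_0H/64}$ once $\Lambda_0$ is large. Transitions out of a prefix context are the same at all larger lags, which proves the last claim. □

### B.2 Few frequently visited contexts

Fix a lag $L$ and a set $\mathcal H$ of contexts containing the root. Let $\tau(X)$ be $X$ cut just before the first position whose context is outside $\mathcal H$, with $\tau(X)=X$ if there is none. Let $a_k(X)$ be the number of transitions out of $k$ in $\tau(X)$. We will estimate $p_v^\tau$ with error of order $|\mathcal H|/n$, however long the sequences are.

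The first lemma is a discrete version of the classical bounds through the Hellinger process [11, Chapter V].

**Lemma 5.** *Let $p_v\in\mathcal M_L$, let $v'$ have positive entries, and put $u_k=d^2(v_k,v_k')$. Then*
$$d^2(p_v^\tau,p_{v'}^\tau)\le112\,\mathbb E_{X\sim p_v}\big[1-e^{-u\cdot a(X)}\big].$$

*Proof.* Cut $\tau(X)$ further, just before the first transition that would bring the running sum of the $u_k$ above $1/16$. This is a stopping rule, since the next context is determined by the past. Let $U\le1/16$ be the sum accumulated. Let $p,q,\tilde p$ be the laws of the resulting string under $v$, $v'$ and $w=(v+v')/2$.

We have
$$\mathrm{KL}(v_k\|w_k)\le\sum_b\frac{(v_{k,b}-v'_{k,b})^2}{2(v_{k,b}+v'_{k,b})}\le2u_k,$$
and likewise for $v'_k$. The triangle inequality and the chain rule for KL give
$$d^2(p,q)\le\mathrm{KL}(p\|\tilde p)+\mathrm{KL}(q\|\tilde p)\le2\mathbb E_pU+2\mathbb E_qU.$$
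By (4), $\mathbb E_qU\le2\mathbb E_pU+d^2(p,q)/4$. Therefore $d^2(p,q)\le12\mathbb E_pU$. Lemma 2 now gives
$$d^2(p_v^\tau,p_{v'}^\tau)\le24\,\mathbb E_pU+2p_v(u\cdot a>1/16)\le56\,\mathbb E_{p_v}\min(1,u\cdot a).$$
Finally, $\min(1,z)\le2(1-e^{-z})$. □

Next we compare this expectation with the observed counts, uniformly in $u$. The proof reduces the question to the error of the smallest box containing a sample, for which bounds without a logarithm are known (see [12]).

**Lemma 6.** *Let $a^{(1)},\dots,a^{(n)}$ be i.i.d. copies of a random vector $a\in[0,\infty)^H$, and let $\Psi(u)=\mathbb E[1-e^{-u\cdot a}]$. Then*
$$\mathbb E\sup_{u\in[0,\infty)^H}\exp\Big(\frac n2\Psi(u)-u\cdot\sum_ia^{(i)}\Big)\le2^H.$$

*Proof.* Put $Z_{i,k}=E_{i,k}/a^{(i)}_k\in(0,\infty]$, where the $E_{i,k}$ are independent standard exponentials. Let $M$ be the coordinatewise minimum of $Z_1,\dots,Z_n$. Let $W$ be the conditional probability that a fresh copy $Z$ has $Z_k<M_k$ for some $k$.

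Given the $a^{(i)}$, the event $M\ge u$ has probability $\exp(-u\cdot\sum_ia^{(i)})$. On this event $W\ge\Psi(u)$. The supremum in the lemma is thus at most $\mathbb E[e^{nW/2}\mid(a^{(i)})_i]$, and it remains to bound $\mathbb Ee^{nW/2}$.

Among $n+j$ points, call a set $J$ of $j$ indices *outlying* if each of its points is strictly below all points of $J^c$ in some coordinate. Let $J_k\subset J$ contain the indices for which $k$ is the first such coordinate. After $J_1,\dots,J_{k-1}$ are deleted, the points of $J_k$ are strictly below all other remaining points in coordinate $k$. So $J$ is determined by $(|J_1|,\dots,|J_H|)$, and there are at most $\binom{H+j-1}j$ outlying sets.

Now $\mathbb EW^j$ is the probability that the last $j$ of $n+j$ i.i.d. points are outlying. By exchangeability,
$$\mathbb EW^j\le\binom{H+j-1}j\Big/\binom{n+j}j\le\binom{H+j-1}j\frac{j!}{n^j}.$$
Hence $\mathbb Ee^{nW/2}\le\sum_{j\ge0}\binom{H+j-1}j2^{-j}=2^H$. □

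**Lemma 7.** *Let $n_{k,b}$ and $n_k=\sum_bn_{k,b}$ be the transition counts in $\tau(X_1),\dots,\tau(X_n)$. Put $\hat v_{k,b}=(n_{k,b}+1)/(n_k+B+1)$. If $v\sim\Pi_L$ and the data are drawn from $p_v$, then*
$$\mathbb E\exp\big(c_1n\,d^2(p_v^\tau,p_{\hat v}^\tau)\big)\le e^{C_1|\mathcal H|}.$$

*Proof.* Given the cut sequences, the $v_k$ are independent Dirichlet vectors. Fix $k$ and write $v_{k,b}=\xi_b/\sum_{b'}\xi_{b'}$, with independent $\xi_b\sim\mathrm{Gamma}(s_b)$ and $s_b=\alpha_{k,b}+n_{k,b}$. Put $u_k=d^2(v_k,\hat v_k)$. By (5),
$$n_ku_k\le2\sum_b\big(\sqrt{\xi_b}-\sqrt{n_{k,b}+1}\big)^2\le4\sum_b\big(\sqrt{\xi_b}-\sqrt{s_b}\big)^2+C.$$
The Chernoff exponent of a $\mathrm{Gamma}(s)$ variable at $x$ is $x-s-s\log(x/s)\ge(\sqrt x-\sqrt s)^2$. So $(\sqrt{\xi_b}-\sqrt{s_b})^2$ exceeds $z$ with probability at most $2e^{-z}$, and
$$\mathbb E\big[e^{n_ku_k/8}\mid\text{cut sequences}\big]\le C.\tag{8}$$

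Now condition on $v$ instead, and apply Lemma 6 to the vectors $a(X_i)$. It gives $\frac n2\Psi(u)\le\Xi+\sum_kn_ku_k$, where $\Xi\ge0$ and $\mathbb E[e^\Xi\mid v]\le2^{|\mathcal H|}$. The supremum in that lemma allows $u$ to depend on the data. By Cauchy–Schwarz and (8),
$$\mathbb Ee^{n\Psi(u)/32}\le\big(\mathbb Ee^{\Xi/8}\big)^{1/2}\Big(\mathbb Ee^{\sum_{k\in\mathcal H}n_ku_k/8}\Big)^{1/2}\le e^{C_1|\mathcal H|}.$$
Lemma 5 completes the proof. □

### B.3 One test for all lags

We use the Le Cam–Birgé theorem [10, Appendix D]. It states that if every member of a convex set $\mathcal Q$ is at distance $d\ge\delta$ from $p$, then some test of $p$ against $\mathcal Q$ on $n$ observations has both errors at most $e^{-n\delta^2}$. The idea of building tests from concentration of an estimator follows [13].

**Theorem 8.** *For every $p^*$, $N$ and $r>0$, there is a test $\phi$ with*
$$P\phi\le Ce^{-cr},\qquad\sup_L\int_{Nd^2(p_v,p^*)>r}P_v(1-\phi)\,d\Pi_L(v)\le Ce^{-cr}.$$

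*Proof.* Let $C_2=\max\{4(B+1)\Lambda_0,\ 384C_1/c_1\}$. If $r<C_2$ or $r\ge N$, the test $\phi=0$ works. Otherwise put $H=\lfloor r/C_2\rfloor$ and $\epsilon^2=r/N$.

Fix $L$. We build a set $\mathcal H$ and a residual measure $\mu$, starting from $\mathcal H=\varnothing$ and $\mu=p^*$. The *frontier* is the root if $\mathcal H$ is empty. Otherwise it is the set of contexts outside $\mathcal H$ that succeed a member of $\mathcal H$.

While $|\mathcal H|<H$ and some frontier context has $\mu(X\text{ visits }k)\ge\Lambda_0/N$, take the first such $k$ in a fixed ordering of all words. Put $q_k=\mu(\cdot\mid X\text{ visits }k)$, add $k$ to $\mathcal H$, and subtract $(\Lambda_0/N)q_k$ from $\mu$. The measure $\mu$ stays nonnegative. The root is selected because $N>\Lambda_0$.

*Case 1: the procedure ends with $|\mathcal H|=H$.* Lemma 4 gives a test $\phi_L$ with both errors at most $\Lambda_0^{-c_0H}\le e^{-cr}$.

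*Case 2: it ends earlier.* A sequence with $\tau(X)\ne X$ visits the frontier. There are at most $BH$ frontier contexts, each visited with $\mu$-mass below $\Lambda_0/N$. The mass removed from $p^*$ is at most $\Lambda_0H/N$. Thus
$$p^*(\tau(X)\ne X)\le(B+1)\Lambda_0H/N\le\epsilon^2/4.$$
By Lemma 2, $d(p_v,p^*)>\epsilon$ implies $d(p_v^\tau,p^{*\tau})>\epsilon/2$.

Compute $\hat q=p_{\hat v}^\tau$ from $Y$, and accept $p^*$ if $d(\hat q,p^{*\tau})\le3\epsilon/8$. Otherwise the convex set $\mathcal Q=\{q:d(q,\hat q)\le\epsilon/8\}$ is at distance at least $\epsilon/4$ from $p^{*\tau}$. In that case apply the Le Cam–Birgé test of $p^{*\tau}$ against $\mathcal Q$ to the cut sequences of $Y'$. This defines $\phi_L$, and $P\phi_L\le e^{-n\epsilon^2/16}\le e^{-r/48}$.

If $d(p_v,p^*)>\epsilon$ and $p_v^\tau\in\mathcal Q$, the second stage is reached and accepts with probability at most $e^{-r/48}$. By Lemma 7, the prior-averaged probability that $p_v^\tau\notin\mathcal Q$ is at most $\exp(C_1H-c_1r/192)\le e^{-c_1r/384}$.

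*Combining lags.* When $|\mathcal H|=j$, frontier contexts have at most $j$ letters. For $L\ge H$ the procedure therefore examines only prefix contexts. The set $\mathcal H$ and the resulting test are then the same for all $L\ge H$. Take $\phi=\max_{L\le H}\phi_L$. Its type I error is at most $He^{-cr}$, and the factor $H\le r$ is absorbed by changing the constants. □

## C Consistency in the infinite $L$ case

### C.1 Learning the first $\ell$ symbols

Let $p^{[\ell]}$ be the law of the first $\min(\ell,|X|)$ symbols under $p$, and let $\hat p$ be the empirical distribution. Define
$$J_\ell(p)=N\,\mathrm{KL}(\hat p^{[\ell]}\|p^{[\ell]}),\qquad I_\ell(p)=\log\frac{\bar p_\ell(\mathbf X)}{p(\mathbf X)}.$$
For $p_v\in\mathcal M_\ell$ we have $I_\ell(p_v)=\sum_k\#k\,\mathrm{KL}(\bar v_k\|v_k)$. By the chain rule, $J_\ell(p_v)$ is the same sum restricted to prefix contexts. Hence $J_\ell\le I_\ell$ on $\mathcal M_\ell$. For every $p$, Lemma 2 and the triangle inequality give
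$$d^2(p,p^*)\le2p^*(|X|>\ell)+4d^2(\hat p^{[\ell]},p^{*[\ell]})+2J_\ell(p)/N.\tag{9}$$
Let $D'_\ell\le B^\ell\log(1+N)$ be the part of $D_\ell$ that comes from prefix contexts.

**Lemma 9.** *For every dataset, every $\ell$ with $\pi(\ell)>0$, and every $z$:*

1. *$\Pi(J_\ell\ge z\mid\mathbf X,L)\le e^{C_0D'_\ell-z}$ for each $L\ge\ell$.*
2. *$\Pi(L\le\ell,\ I_\ell\ge z\mid\mathbf X)\le e^{C_0D_\ell-z}/\pi(\ell)$.*
3. *The posterior mean of $J_\ell$ is at most $C_0D_\ell+\log(1/\pi(\ell))+2$.*

*Moreover, for every $\ell$,*
$$\mathbb E\,d^2(\hat p^{[\ell]},p^{*[\ell]})\le C\,\mathbb ED_\ell/N.\tag{10}$$

*Proof.* Given $L\ge\ell$, the function $J_\ell$ depends only on the $v_k$ with $|k|<\ell$. Their posterior density with respect to the prior is $e^{-J_\ell}/Z$, and $Z\ge e^{-C_0D_\ell'}$ by Lemma 3. This proves part 1.

On the event in part 2 the likelihood is at most $e^{-z}\bar p_\ell(\mathbf X)$, whereas $m(\mathbf X)\ge\pi(\ell)e^{-C_0D_\ell}\bar p_\ell(\mathbf X)$. This proves part 2. Together the two parts give $\Pi(J_\ell\ge z\mid\mathbf X)\le2e^{C_0D_\ell-z}/\pi(\ell)$, which integrates to part 3.

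For (10), an outcome of probability $q$ and empirical frequency $\hat q$ has $\mathbb E(\sqrt{\hat q}-\sqrt q)^2\le\min(2q,1/N)$. Each outcome of $p^{*[\ell]}$ is a prefix context $k$ followed by one of $B+1$ symbols. It satisfies $\min(1,Nq)\le2P(\#k\ge1)\le3\,\mathbb E\log(1+\#k)$. Sum over outcomes. □

### C.2 The oracle inequality

**Theorem 10.** *For every $p^*$, $\pi$, $N$ and $r>0$,*
$$\mathbb E\,\Pi\big(Nd^2(p,p^*)>r\mid\mathbf X\big)\le P(\Gamma>cr)+Ce^{-cr},\qquad\mathcal R_N(p^*)\le C\,\frac{1+\mathrm{KL}(P\|m)}N.$$
*Furthermore, the oracle inequality (3) holds.*

*Proof.* Insert the test of Theorem 8 into (7), with $z$ equal to half its exponent. This gives the first bound. Integrating over $r$ gives $N\mathcal R_N\le C(1+\mathbb E\Gamma_+)$, and hence the second.

Combining the second bound with (6) proves (3) with bias term $\mathrm{KL}(p^*\|\mathcal M_L)$. Combining (9), (10) and part 3 of Lemma 9 proves it with bias term $p^*(|X|>L)$. Additive constants are absorbed because $D_L\ge\log2$. □

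### C.3 Consistency at every distribution

A single very long sequence can make $D_\ell$ much larger than $N$. We show that it then hurts short lags more than long ones, because it forces a short-lag model to give tiny probability to a common sequence.

**Theorem 11.** *If $\pi$ has unbounded support, then $\int d^2(p,p^*)\,d\Pi(p\mid\mathbf X)\to0$ almost surely, for every distribution $p^*$ on $S$. If $\pi$ has bounded support, there is a $p^*$ for which this integral is always at least $1/2$.*

*Proof.* Fix $\ell$ with $\pi(\ell)>0$. For each lag $\ell$ context $k$ visited with positive probability, choose a sequence $x_k$ that visits $k$ and has $p^*(x_k)>0$. There are finitely many such contexts. So for some $\kappa>0$, almost surely $\hat p(x_k)\ge\kappa$ for all these $k$ and all large $N$. Choose $\ell'\ge\max(\ell,\max_k|x_k|)$ with $\pi(\ell')>0$.

Let $T$ be the largest count $\#k$ at lag $\ell$. Counts at lag $\ell'$ are also at most $T$, so both $D_\ell$ and $D_{\ell'}$ are at most $B^{\ell'+1}\log(1+T)$.

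If $T\le N^2$, the posterior mean of $J_\ell$ is $O(\log N)$ by part 3 of Lemma 9.

Suppose instead that $T>N^2$, and let $k$ attain $T$. From a visit to $k$ onward, let $x_k$ pass through contexts $k=k_0,\dots,k_j$ and emit symbols $b_0,\dots,b_j=\diamond$. All these transitions occur in the data. We have $\#(k_i,b_i)\le\#k_{i+1}$ for $i<j$, and $\#(k_j,\diamond)\le N$. The resulting product telescopes:
$$\bar p_\ell(x_k)\le\prod_{i=0}^j\frac{\#(k_i,b_i)}{\#k_i}\le\frac NT\le T^{-1/2}.$$
The event $\{X=x_k\}$ is determined by the first $\ell'$ symbols. Reducing the KL divergence to this event and its complement, we obtain for every $p\in\mathcal M_\ell$
$$I_{\ell'}(p)\ge I_{\ell'}(\bar p_\ell)\ge J_{\ell'}(\bar p_\ell)\ge N\Big(\frac\kappa2\log T-\log2\Big).$$
Part 2 of Lemma 9, applied at $\ell'$, gives
$$\Pi(L\le\ell\mid\mathbf X)\le\frac1{\pi(\ell')}\exp\Big\{C_0B^{\ell'+1}\log(1+T)-N\Big(\frac\kappa2\log T-\log2\Big)\Big\}.$$
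This tends to zero uniformly over $T>N^2$. Given any $L>\ell$, the posterior mean of $J_\ell$ is $O(\log N)$ by part 1.

In both cases, apply (9) and $d^2\le1$. By the strong law of large numbers, almost surely
$$\limsup_N\int d^2(p,p^*)\,d\Pi(p\mid\mathbf X)\le2p^*(|X|>\ell).$$
Now let $\ell\to\infty$ through the support of $\pi$.

For the converse, suppose $\pi$ is supported on $L\le L_0$. Let $x$ consist of $L_0+1$ copies of a letter $\mathtt A$ followed by $\diamond$, and let $k=\mathtt A^{L_0}$. Every $p_v\in\mathcal M_{L_0}$ has $p_v(x)\le v_{k,\mathtt A}v_{k,\diamond}\le1/4$, so $d^2(p_v,\delta_x)\ge1/2$. □

### C.4 Empirical Bayes

**Proposition 12.** *Let $(\Pi_\zeta)$ be any family of priors on distributions over $S$ that contains priors $\Pi_1,\Pi_2,\dots$ satisfying Condition 1. Choose $\hat\zeta$ so that its marginal likelihood is at least half the supremum. Then*
$$\mathbb E\int d^2(p,p^*)\,d\Pi_{\hat\zeta}(p\mid\mathbf X)\le C\inf_\ell\Big\{\mathbb E(|X|-\ell)_++\frac{\mathbb ED_\ell}N\Big\}.$$

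*Proof.* Let $Q$ be the likelihood of the truncated data under $\hat p^{[\ell]}$, and let $V=\sum_n(|X_n|-\ell)_+$. Every $p$ satisfies $p(\mathbf X)\le Qe^{-J_\ell(p)}$.

The lag $\ell$ model that uses $\bar v_k$ at prefix contexts and uniform transitions elsewhere has likelihood $Q(B+1)^{-V}$. By Lemma 3, the selected marginal likelihood is at least $\frac12Q(B+1)^{-V}e^{-C_0D_\ell}$. Hence
$$\Pi_{\hat\zeta}(J_\ell\ge z\mid\mathbf X)\le2(B+1)^Ve^{C_0D_\ell-z}.$$
The posterior mean of $J_\ell$ is therefore at most $C_0D_\ell+V\log(B+1)+2$. Apply (9), (10) and $p^*(|X|>\ell)\le\mathbb E(|X|-\ell)_+$. □

## D Rates of convergence

In this section constants may also depend on the class and on $\pi$, and $N$ is large. Minimax risk refers to the loss $d^2$ and to all estimators, including randomized ones such as a posterior draw.

**Theorem 13.** *Assume $\log(1/\pi(L))\le AB^L$ for all $L\ge1$.*

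*(a) Let $t>0$ and $K>e^t$. Over the class $\mathbb Ee^{t|X|}\le K$, both $\sup\mathcal R_N$ and the minimax risk are of order $N^{-t/(t+\log B)}$. The posterior of Proposition 12 also attains this rate.*

*(b) Let $\nu>0$ and $K>1$. Over the class $\mathbb E|X|^\nu\le K$, both $\sup\mathcal R_N$ and the minimax risk are of order $(\log N)^{-\nu}$.*

*(c) Let $s>t$. Over the subclass of (a) with $\mathrm{KL}(p^*\|\mathcal M_L)\le Ke^{-sL}$ for all $L$, we have $\sup\mathcal R_N\asymp(\log N/N)^{s/(s+\log B)}$. The minimax risk is at least of order $N^{-s/(s+\log B)}$.*

*Suppose in addition that, for some $0<\gamma\le\log B$ and all $j$, at most $Ke^{\gamma j}$ words of $j$ letters occur under $p^*$, and that $\log(1/\pi(L))\le Ae^{\gamma L}$. Then the upper bounds in (a) and (c) hold with $\gamma$ in place of $\log B$.*

*Proof. Upper bounds.* We treat general $\gamma$; the choice $\gamma=\log B$ imposes no restriction. In (a) and (c), the expected number of visits by one sequence to contexts of $j$ letters is at most $\mathbb E(|X|-j)_+\le Ke^{-tj}/t$. Jensen's inequality and the monotonicity of $w\mapsto w\log(1+z/w)$ give
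$$\mathbb ED_L\lesssim\sum_{j=0}^Le^{\gamma j}\log\big(1+CNe^{-(t+\gamma)j}\big).$$

For (a), take $L=\lceil\log N/(t+\gamma)\rceil$. The sum is then $\lesssim\sum_{j\le L}e^{\gamma j}(1+L-j)\lesssim e^{\gamma L}$. Both (3) and Proposition 12 give risk $\lesssim e^{-tL}+e^{\gamma L}/N\lesssim N^{-t/(t+\gamma)}$.

For (c), use $\mathbb ED_L\lesssim e^{\gamma L}\log N$ and the KL branch of (3), with $L=\lceil\log(N/\log N)/(s+\gamma)\rceil$.

For (b), Jensen's inequality gives $\mathbb E\log\max_n|X_n|\le\nu^{-1}\log(NK)$, so $\mathbb ED_L\lesssim B^L\log N$. Take $L=\lceil\frac12\log_BN\rceil$ and use $p^*(|X|>L)\le KL^{-\nu}$.

*Minimax lower bounds.* We use Assouad's lemma [14, Theorem 2.12] in the following form. Suppose $d^2(p_\omega,p_{\omega'})$ equals $\rho$ times the Hamming distance on $\{\pm1\}^M$. Then every estimator has worst-case risk at least $M\rho(1-\rho)^{2N}/16$.

Let $p_0$ have i.i.d. uniform letters given the length. Fix $\ell\ge2$ and $0<\delta\le1/2$, and put $\epsilon=p_0(|X|>\ell+1)$. Choose two letters $\mathtt A,\mathtt C$, and set $\chi(\mathtt A)=1$, $\chi(\mathtt C)=-1$ and $\chi=0$ otherwise. For $\omega:\mathcal B^\ell\to\{\pm1\}$, define
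$$p_\omega(x)=p_0(x)\big(1+\delta\,\omega(x_{1:\ell})\chi(x_{\ell+1})\big)\quad\text{if }|x|>\ell+1,$$
and $p_\omega(x)=p_0(x)$ otherwise. The length distribution is unchanged, and the chi-squared bound gives $\mathrm{KL}(p_\omega\|p_0)\le\epsilon\delta^2$. Here $M=B^\ell$ and
$$\rho=\epsilon B^{-\ell-1}\big(2-2\sqrt{1-\delta^2}\big)\in\big[\epsilon\delta^2B^{-\ell-1},\ 2\epsilon\delta^2B^{-\ell-1}\big].$$
So the minimax risk over this family is $\gtrsim\epsilon\delta^2$ whenever $N\epsilon\delta^2\le B^\ell$. Below, $c'\in(0,1]$ is a constant small enough to meet the moment constraint.

For (a) and (b), let the length be $\ell+2$ with probability $\epsilon$ and $1$ otherwise, and take $\delta=1/2$. In (a), use $\epsilon=c'e^{-t\ell}$ and $\ell=\lceil\log N/(t+\log B)\rceil$. In (b), use $\epsilon=c'(\ell+2)^{-\nu}$ and $\ell=\lceil\log_BN\rceil$.

For (c), fix $t'\in(t,s)$. Let $p_0(|X|>j)=c'e^{-t'j}$ for $j\ge1$, and let $\delta=\frac12e^{-(s-t')\ell/2}$. Then $p_0\in\mathcal M_1$, $p_\omega\in\mathcal M_{\ell+1}$, and $e^{-s\ell}\lesssim\epsilon\delta^2\le e^{-s\ell}$. Thus every $p_\omega$ lies in the class, whatever $\ell$ is. Take $\ell=\lceil\log N/(s+\log B)\rceil$.

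*The logarithm in (c).* Keep the last construction. For a small constant $\eta>0$, let $\ell$ now be the least integer with $Ne^{-s\ell}\le\eta B^\ell\log N$. Take $p^*=p_\omega$, where $\omega(y)=1$ exactly when $y$ begins with $\mathtt A$. By (6) at lag 1,
$$\mathbb E\Gamma_+\le\eta B^\ell\log N+C\log N.$$

Apply Lemma 4 at lags $L\ge\ell$, with $\mathcal H=\mathcal B^{\ell-1}$ and $q_k=p^*(\cdot\mid X\text{ begins with }k)$. We may take $\Lambda=c'N(Be^{t'})^{-(\ell-1)}$. By minimality of $\ell$,
$$\Lambda\ge c'\eta\,e^{(s-t')(\ell-1)}\ge N^\kappa,\qquad\kappa=\frac{s-t'}{2(s+\log B)}.$$
Using (7) with $z=\frac12c_0B^{\ell-1}\log\Lambda$, and Markov's inequality for $\Gamma_+$,
$$\mathbb E\,\Pi(L\ge\ell\mid\mathbf X)\le\frac{2B\eta}{c_0\kappa}+o(1)\le\frac12$$
if $\eta$ is small enough.

It remains to bound the error at lags below $\ell$. Let $p\in\mathcal M_{\ell-1}$ have positive transitions. For $y\in\mathcal B^\ell$, write $p(y\ldots)$ for the probability of beginning with $y$, and $p(\cdot\mid y)$ for the law of the next symbol. Apply (5) to the vectors $(\sqrt{p(yb\ldots)})_b$ and $(\sqrt{p^*(yb\ldots)})_b$, and sum over $y$:
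$$\sum_yp^*(y\ldots)\,d^2\big(p(\cdot\mid y),p^*(\cdot\mid y)\big)\le4d^2(p,p^*).$$
The law $p(\cdot\mid y)$ is the same for $y=\mathtt Ay'$ and $y=\mathtt Cy'$. The two corresponding laws under $p^*$ are at squared distance at least $e^{-t'}\delta^2/B$. Applying the triangle inequality to each such pair gives
$$d^2(p,p^*)\ge\frac{\epsilon\delta^2}{8B^2}\asymp\Big(\frac{\log N}N\Big)^{s/(s+\log B)}.$$
These lags have expected posterior mass at least $1/2$, which proves the lower bound. □

**Remark 1.** In the notation of [1], the squared radius in their Theorem 35 has exponent $\epsilon=1-c_1-c_2$. Their Condition 29 requires $c_3>2\epsilon$, and their Proposition 32 supplies $c_3=c_2t/\log(B+1)$. Since $c_2<1-\epsilon$, this yields the restriction on $\epsilon$ quoted in Section 1.

For Markov data, (3) gives the rate $\log N/N$. The logarithm can be removed.

**Proposition 14.** *If $p^*$ has finite lag and $\pi$ has unbounded support, then $\Pi(d^2(p,p^*)>M_N/N\mid\mathbf X)\to0$ in probability for every $M_N\to\infty$.*

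*Proof.* Let $L^*$ be the least lag of $p^*$. For $L<L^*$, the distance from $p^*$ to $\mathcal M_L$ is positive. Otherwise a limit point of approximating transition vectors would represent $p^*$ at lag $L$. By Theorem 11, these lags have vanishing posterior mass.

Fix $L\ge L^*$ and write $p^*=p_{v^*}$. Lemma 5, with $\mathcal H$ the set of all contexts, gives
$$d^2(p^*,p_v)\le112\sum_k\mathbb E[a_k]\,d^2(v_k^*,v_k).$$
If $\mathbb Ea_k>0$, then $\#k/N\to\mathbb Ea_k$. Also $d^2(v_k^*,\bar v_k)=O_P(1/N)$, by the central limit theorem and because impossible transitions are never observed. By (5) and (8), the posterior mean of $d^2(\bar v_k,v_k)$ is at most $C/\#k$. So the posterior mean of $d^2(p,p^*)$ given $L$ is $O_P(1/N)$.

If $p^*$ has finite support, this bound is the same for all $L$ beyond the largest sequence length, and we are done. Otherwise choose $H$ distinct sequences $x_1,\dots,x_H$ in its support, and put $L_H=\max_i|x_i|$. Their letter strings are distinct prefix contexts at every lag $L\ge L_H$. Lemma 4 applies with $q_k=\delta_{x_i}$ and $\Lambda=N\min_ip^*(x_i)$. By (7),
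$$\mathbb E\,\Pi(L\ge L_H\mid\mathbf X)\le2\Lambda^{-c_0H/2}+P\big(\Gamma>\tfrac12c_0H\log\Lambda\big).$$
Apply Lemma 3 at one fixed lag $L\ge L^*$ with $\pi(L)>0$. It shows that $\Gamma\le C'\log N$ with probability tending to one, where $C'$ does not depend on $H$. For a large fixed $H$, the right side above therefore tends to zero. Only the finitely many lags $L^*\le L<L_H$ remain, and these have been treated. □
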